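\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,dsfont,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\cl}{cl}
\newcommand{\cov}{\mathds{1}(|S|>0)}
\newcommand{\R}{\mathcal{R}_{\ell,f}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\setlist{nosep}

\title{Monotone Layers for Participatory Budgeting with Rankings:\\ Closures, Matroids and Vouchers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A layered approval rule for participatory budgeting turns each ranking into an approval ballot and then maximizes total utility. We ask which layers guarantee that a winning project still wins when an agent ranks it higher. The greedy-truncation and cost-worthy layers of Sreedurga and Narahari can both fail this requirement, contrary to a theorem in their paper. We answer the question for \emph{regular} layers (neutral, with ballots of bounded size, excluding no project) on \emph{rich} instances (many projects of each cost up to a cap $C\ge30$, and budget $L\ge4C$). On strict rankings, the monotone layers are given exactly by closure operators for coverage utility, by matroids for cardinality utility, and by one quota per cost for cost utility. For the last two utilities, no such layer stays neutral, bounded and monotone once a single tie is allowed. For cardinality utility, monotonicity and pro-affordability together characterize a new family, the \emph{voucher layers}. Finally, for each utility we find the exact amount by which the ballots of a monotone extension of greedy truncation must overshoot the budget. For cardinality utility the best extension is unique: it is the voucher layer with the harmonic worth vector $(L,\fl{L/2},\fl{L/3},\dots)$.
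\end{abstract}

\section{Introduction}

Participatory budgeting (PB) lets a community choose which projects to fund from a limited budget \cite{rey}. In indivisible PB, every project has a cost and is either funded in full or rejected. Many rules for this setting take approval ballots and maximize the total utility of the agents. The standard utilities are the number of approved projects that are funded (\emph{cardinality}), their total \emph{cost}, and the indicator that there is at least one (\emph{coverage}) \cite{tf}.

Sreedurga and Narahari \cite{sn} apply these rules to rankings by means of a \emph{layer}, which converts each ranking into an approval ballot. Their greedy-truncation layer, modelled on knapsack voting \cite{goel}, approves projects from the top until the budget runs out. Their cost-worthy layer approves a project of rank $j$ if it costs at most $\alpha(j)$, for a \emph{worth vector} $\alpha$ chosen by the planner. Both layers let cost and rank interact. The same paper introduces the axiom of pro-affordability, and leaves axiomatic characterizations and the choice of $\alpha$ to future work.

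\medskip
\noindent{\bf Monotonicity of Layers.} Candidate monotonicity says that a winning project cannot be made to lose by moving it up in a ranking. \emph{Which layers give candidate monotone rules?} With equal costs there is little to ask, since every committee scoring rule satisfies the axiom \cite{elkind}. With unequal costs, a project may win only because a second project fills the rest of the budget. Overtaking this partner can then be harmful. Example~\ref{ex:fail} shows that this happens for both of the above layers under all three utilities, so Theorem~7(1) of \cite{sn} is false as stated.

The closest characterization that we know is due to Faliszewski et al.\ \cite{fsst}. They show, for equal costs, that the non-crossing monotone committee scoring rules are the weakly separable ones. In PB, monotonicity axioms have been checked for specific rules \cite{tf,sn,thesis}, recently also when approvals change with costs at a prescribed rate \cite{flanigan}. On the combinatorial side, it is known that matroids and their greedy bases can be recognized from single exchanges under adjacent swaps \cite{ggms,bgw,prw}. The shifted matroids, which we meet in Theorem~\ref{thm:voucher}, are also known \cite{ardila,klivans}. We reprove the short steps of this kind that we need. Our contribution is to show that the voting axioms force these structures.

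\medskip
\noindent{\bf Contributions and Outline.} Section~\ref{sec:layers} gives the counterexample and introduces layers that are monotone on all instances. All the converse results below concern \emph{regular} layers on \emph{rich} project sets, as defined in Section~\ref{sec:prelim}. A regular layer is neutral, has ballots of bounded size and excludes no project. Otherwise it may depend on the ranking in any way. A rich set has many projects of every cost up to a cap $C$, where $30\le C\le L/4$ and $L$ is the budget. Rankings are strict unless we say otherwise.

Section~\ref{sec:axioms} determines the monotone layers for each utility (Theorem~\ref{thm:main}). For cardinality and cost utility, none of them can handle a single tie while staying neutral, bounded and monotone (Theorem~\ref{thm:ties}). For cardinality utility we then add the cost axioms. Pro-affordability forces the layer to be given by a worth vector, whose entries are used as vouchers and are no longer attached to ranks (Theorem~\ref{thm:voucher}). Discount monotonicity forces a layer that reads rankings from the top down to ignore costs altogether (Theorem~\ref{thm:discount}). Section~\ref{sec:price} finds the most frugal monotone extensions of greedy truncation, which singles out one worth vector (Theorem~\ref{thm:price}). Table~\ref{tab} compares the three utilities.

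\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{4.6cm}|c|c|c}
Utility function $f(S)$ & $\cov$ & $|S|$ & $c(S)$\\ \hline\hline
Monotone on strict rankings & closure layers & matroid layers & quota layers\\ \hline
Possible with ties & $\checkmark$ & $\times$ & $\times$\\ \hline
Least spending of a monotone extension of greedy truncation & $L+C-1$ & $\sum_{t=1}^{C}\fl{L/t}$ & $\sum_{t=1}^{C}t\fl{L/t}$
\end{tabular}
\caption{Results for regular layers on rich project sets. In the second row, neutrality and bounded ballots are also required for rankings with one tied pair. Spending is the largest cost of a ballot, and the last row takes the bound on ballot size to be at least $CL$.}
\label{tab}
\end{table}

\section{Preliminaries and Notations}\label{sec:prelim}

There is a finite set $A$ of projects with costs $c:A\to\mathbb Z^+$, and an integer budget $L$. A set $S$ is \emph{feasible} if $c(S)=\sum_{a\in S}c(a)\le L$. We write $S+a$ and $S-a$ for adding and removing a project, and $A_{\ge t}$ for the projects of cost at least $t$. Each agent $i$ has a weak ranking $\succeq_i$ of $A$. For a given ranking, $P(a)$ is the set of projects strictly above $a$.

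A \emph{layer} $\ell$ maps each ranking to a subset of $A$, its \emph{ballot}. The map may depend on $A$, $c$ and $L$. Let $f(S)$ be one of $|S|$, $c(S)$ and $\cov$. The \emph{layered approval rule} $\R$ outputs all feasible sets $S$ that maximize $\sum_i f(\ell(\succeq_i)\cap S)$. A project \emph{wins} if it belongs to one of them. All three functions satisfy
\begin{equation}\label{eq:f}
f(S)\le f(S\cup T)\le f(S)+c(T).
\end{equation}

On a strict ranking, the \emph{greedy-truncation} ballot is the longest feasible prefix. A \emph{worth vector} is a non-increasing sequence $\alpha$ of integers in $\{0,\dots,L\}$. The \emph{cost-worthy} ballot contains the project of rank $j$ if and only if it costs at most $\alpha(j)$.

A ranking $\succeq'$ \emph{lifts} $x$ in $\succeq$ if the two agree on $A-x$ and, for all $a$, $x\succeq a$ implies $x\succeq'a$ and $x\succ a$ implies $x\succ'a$.

\begin{definition}[Candidate Monotonicity]
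A rule is \emph{candidate monotone} if a winning project still wins after an agent lifts it.
\end{definition}

Axioms refer to profiles of strict rankings unless we add ``on weak rankings''. A lift of a strict ranking is a sequence of adjacent swaps, so this is the axiom of \cite{elkind,sn}.

Our converse results use the following assumptions. Fix integers $K\ge1$, $C\ge30$ and $L\ge4C$. We have not optimized the constants.

\begin{definition}[Rich Sets and Regular Layers]
The set $A$ is \emph{rich} if all costs lie in $\{1,\dots,C\}$ and each of these costs occurs at least $20KL^4$ times. A layer is \emph{regular} on $A$ if:
\begin{enumerate}[label=(R\arabic*)]
\item $\ell(\sigma(\succ))=\sigma(\ell(\succ))$ for every strict ranking $\succ$ and cost-preserving permutation $\sigma$ of $A$;
\item the ballot of every strict ranking has at most $K$ projects;
\item every project is in the ballot of some strict ranking.
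\end{enumerate}
\end{definition}

On a rich set, greedy truncation is regular if $K\ge L$. A cost-worthy layer is regular if $\alpha(1)\ge C$ and $\alpha(K+1)=0$. Some condition like (R2) is needed. If a layer always approves all projects of cost $1$, then only these win under $f(S)=|S|$, and the axioms say nothing about the rest of the ballot.

We use standard facts on matroids \cite{edmonds,oxley}. A \emph{closure operator} is a map $\cl:2^A\to2^A$ such that $P\subseteq\cl(P)=\cl(\cl(P))$, and $P\subseteq Q$ implies $\cl(P)\subseteq\cl(Q)$. It is the closure of a matroid if and only if it has the \emph{exchange property}: $x\in\cl(P+y)\setminus\cl(P)$ implies $y\in\cl(P+x)$. In that case, for a strict ranking, $\{a:a\notin\cl(P(a))\}$ is the basis found by the greedy algorithm. It meets each prefix of the ranking in a basis of that prefix.

\section{Layered Approval Rules}\label{sec:layers}

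We begin with the failure of the two known families.

\begin{example}\label{ex:fail}
Let $L=3$, and let the projects $x,y,p,z$ cost $2,1,2,3$. Consider greedy truncation, or the cost-worthy layer with $\alpha=(3,1,0,0)$. Both give the following ballots.
\begin{center}
\begin{tabular}{l|c|c}
agent 1 & $p\succ y\succ x\succ z$ & $\{p,y\}$\\
agent 2 & $x\succ z\succ p\succ y$ & $\{x\}$\\
$g$ further agents & $z\succ x\succ p\succ y$ & $\{z\}$\\ \hline
agent 1 after lifting $x$ & $p\succ x\succ y\succ z$ & $\{p\}$
\end{tabular}
\end{center}
Take $g=1$ if $f(S)=c(S)$, and $g=2$ otherwise. The maximal feasible sets are $\{x,y\}$, $\{p,y\}$ and $\{z\}$. Before the lift, $\{x,y\}$ and $\{z\}$ are both optimal, so $x$ wins. After the lift, $\{z\}$ is the only optimal set.
\end{example}

The score of $x$ does not fall in this example, as the proof of \cite[Theorem~7]{sn} correctly observes. The score of its partner $y$ does fall, and $x$ gains nothing in return.

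\subsection{Closure Layers}

\begin{definition}[Closure, Matroid and Quota Layers]
The \emph{closure layer} of a closure operator $\cl$ is
\[
\ell(\succeq)=\{a\in A: a\notin\cl(P(a))\}.
\]
It is a \emph{matroid layer} if $\cl$ is the closure of a matroid. It is a \emph{quota layer} if, for some integers $q_t\ge0$, the independent sets of this matroid are the sets with at most $q_t$ projects of each cost $t$.
\end{definition}

On a strict ranking, a quota layer approves the best $q_t$ projects of each cost $t$. Another example is the \emph{record layer}, which approves a project if it is cheaper than everything ranked strictly above it. Its closure is $\cl(P)=\{a:c(a)\ge c(b)\text{ for some }b\in P\}$.

\begin{proposition}\label{prop:suff}
For all projects, costs and budgets, $\R$ is candidate monotone in each of the following cases:
\begin{enumerate}
\item $f(S)=\cov$ and $\ell$ is a closure layer (this holds even on weak rankings);
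\item $f(S)=|S|$ and $\ell$ is a matroid layer;
\item $f(S)=c(S)$ and $\ell$ is a quota layer.
\end{enumerate}
\end{proposition}
\begin{proof}
Let an agent lift $x$, changing her ballot from $B$ to $B'$ and the sets $P(a)$ to $P'(a)$. Here and below, put
\[
d(S)=f(B'\cap S)-f(B\cap S).
\]
It suffices to show that
\begin{equation}\label{eq:safe}
d(S)\ge0\ge d(T)\qquad\text{whenever }x\in S\text{ and }x\notin T,
\end{equation}
since then no set without $x$ overtakes a previously optimal set with $x$.

We have $P'(x)\subseteq P(x)$, and $P(a)\subseteq P'(a)\subseteq P(a)+x$ for $a\ne x$. So $x$ cannot leave the ballot and no other project can enter it. This gives $d(T)\le0$, and also $d(S)\ge0$ if $B\subseteq B'$.

Suppose that some $a$ leaves the ballot. Then $P'(a)=P(a)+x$ and $x\notin\cl(P(a))$. Since $x\succ'a$, we have $P'(x)\subseteq P(a)$, and hence $x\in B'$. This proves case~1. In case~2, $B$ and $B'$ are bases, so $B'=B-a+x$. In case~3 they also have equally many projects of each cost, so $c(a)=c(x)$. In both cases $d(S)\ge0$.
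\end{proof}

\subsection{Voucher Layers}

In Example~\ref{ex:fail}, the entry $\alpha(2)=1$ is wasted when a project of cost $2$ moves into rank $2$. We can instead let the agent keep this entry for a later project. She holds one voucher of worth $\alpha(j)$ for each $j$. A set $I$ is \emph{payable} if its projects can be given distinct vouchers, each worth at least the cost of its project. The payable sets are the independent sets of a transversal matroid. By Hall's theorem, $I$ is payable if and only if
\begin{equation}\label{eq:pay}
|I\cap A_{\ge t}|\le k_t\quad\text{for all }t\ge1,\qquad\text{where }k_t=|\{j:\alpha(j)\ge t\}|.
\end{equation}

\begin{definition}[Voucher Layers]
The \emph{voucher layer} $V_\alpha$ goes down a strict ranking. It approves a project if this project and those already approved form a payable set, and skips it otherwise.
\end{definition}

In Example~\ref{ex:fail}, agent 1 now approves $\{p,y\}$ both before and after the lift. In general, the voucher ballot contains the cost-worthy ballot. Indeed, if $a$ has rank $j$ and $c(a)\le\alpha(j)$, then $k_t\ge j$ for all $t\le c(a)$.

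\begin{proposition}\label{prop:voucher}
Let $f(S)=|S|$ and $\ell=V_\alpha$. On all instances, $\R$ is candidate monotone, and an optimal set can be found in polynomial time.
\end{proposition}
\begin{proof}
$V_\alpha$ is a matroid layer, so Proposition~\ref{prop:suff} applies. The ballots are computed using \eqref{eq:pay}. Cardinality utility can be maximized in polynomial time for any approval profile \cite{tf}.
\end{proof}

\section{Axiomatic Analysis of Layers}\label{sec:axioms}

In this section $A$ is rich and $\ell$ is regular. We do not know which ballots an arbitrary layer produces, so we first need a way to build profiles with prescribed utilities.

Choose a set $U$ of at most $2L$ \emph{public} projects. Let $\succeq$ have ballot $B$, and let $Y\subseteq U$. A \emph{$Y$-copy} of $\succeq$ is an agent with ranking $\sigma(\succeq)$, where $\sigma$ preserves costs, fixes $Y$ pointwise, and sends $B\setminus Y$ to non-public projects reserved for this agent alone. By (R1), the public part of her ballot is $B\cap Y$. When we compare two situations in which the original ballot is $B$ and $B'$, we use a single $\sigma$ and reserve projects for all of $(B\cup B')\setminus Y$. Each agent needs at most $2K$ reserved projects, so richness allows any profile of at most $9L^4$ copies.

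Let $u(S)$ be the total utility of $S\cap U$ in such a profile. Each non-public project is approved at most once. Hence \eqref{eq:f} gives, for every feasible $S$,
\begin{equation}\label{eq:err}
u(S)\le\text{total utility of }S\le u(S)+L.
\end{equation}
A \emph{supporter} of $a\in U$ is an $\{a\}$-copy of a strict ranking whose ballot contains $a$. Supporters exist by (R3). Each adds $f(\{a\})\in\{1,c(a)\}$ to $u(S)$ if $a\in S$, and nothing otherwise.

\subsection{Candidate Monotonicity for Strict Rankings}

The following lemma is the main step. It says that lifting $x$ cannot lower the marginal utility of any small group containing $x$.

\begin{lemma}\label{lem:key}
Let $A$ be rich, $\ell$ regular and $\R$ candidate monotone. Let $\succ'$ lift $x$ in $\succ$, and let their ballots be $B'$ and $B$. If $X$ and $Z$ are disjoint, $x\in X$ and $|X\cup Z|\le3$, then $d(X\cup Z)\ge d(Z)$.
\end{lemma}
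\begin{proof}
Put $\delta=f(B\cap(X\cup Z))-f(B\cap Z)$, and define $\delta'$ in the same way from $B'$. These are integers in $[0,L]$. Suppose that the claim fails, that is, $\delta'\le\delta-1$.

\emph{Step 1: two competing sets.} Each of the eight integers $C-7,\dots,C$ exceeds $3C/4$. A positive integer $s\le3C$ is divisible by at most one of them. Indeed, the quotient lies in $\{1,2,3\}$, so two such divisors would have ratio at least $3/2$. Since $X$ has at most seven nonempty subsets, some $q\in\{C-7,\dots,C\}$ divides the cost of none of them.

Choose further projects, distinct from each other and from those in $X\cup Z$, as follows. Let $p$ have the cost in $\{1,\dots,q-1\}$ that makes $c(X+p)$ divisible by $q$. Let $Q$ consist of $c(X+p)/q$ projects of cost $q$. Extend $Z$ by projects of cost $1$ to a set $H$ with $c(H)=L-c(X+p)$. This is possible because $c(X\cup Z)+c(p)<4C\le L$. Put
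\[
S=H\cup(X+p),\qquad T=H\cup Q,\qquad U=S\cup T.
\]
Then $S$ and $T$ are the only sets $W$ with $H\subseteq W\subseteq U$ and $c(W)=L$. To see this, note that $c(W\setminus H)=c(Q)$. So both $(X+p)\cap W$ and $(X+p)\setminus W$ have cost divisible by $q$. One of them is a subset of $X$, and is therefore empty. The condition $c(W)=L$ now gives $W=T$ or $W=S$.

\emph{Step 2: the profile.} Fix $z\in Q$ and put $\nu=4qL\le L^2$ and $\Lambda=3\nu L$. Take three groups of agents:
\begin{enumerate}[label=(\roman*)]
\item $\nu$ agents who are $(X\cup Z)$-copies of $\succ$;
\item $\nu(\delta-\frac12)/f(\{z\})$ supporters of $z$;
\item for each $a\in U$, $\Lambda c(a)/f(\{a\})$ supporters of $a$, and twice as many if $a\in H$.
\end{enumerate}
These numbers are integers. As $c(U)+c(H)=2L$, their sum is at most $\nu+\nu L+2L\Lambda\le7L^4$. In a second profile, group (i) uses the corresponding copies of $\succ'$. The permutations fix $x$, so each agent in this group lifts $x$.

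\emph{Step 3: the winners.} For feasible $W$, group (iii) contributes $\Lambda\,(c(W\cap U)+c(W\cap H))$ to $u(W)$. By Step~1, this is $\Lambda(L+c(H))$ for $W\in\{S,T\}$, and at least $\Lambda$ less for every other $W$. Groups (i) and (ii) contribute between $0$ and $2\nu L$. Since $2\nu L+L<\Lambda$, \eqref{eq:err} shows that only $S$ and $T$ can be optimal in either profile.

In the first profile, $u(S)-u(T)=\nu\delta-\nu(\delta-\frac12)=\nu/2>L$. In the second, $u(S)-u(T)=\nu\delta'-\nu(\delta-\frac12)\le-\nu/2<-L$. So the unique optimal set changes from $S$ to $T$, and $x$ stops winning. Performing the $\nu$ lifts one at a time contradicts candidate monotonicity.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ be rich and $\ell$ regular. Then $\R$ is candidate monotone if and only if $\ell$ agrees on strict rankings with
\begin{enumerate}
\item a closure layer, when $f(S)=\cov$;
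\item a matroid layer, when $f(S)=|S|$;
\item a quota layer, when $f(S)=c(S)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Sufficiency is Proposition~\ref{prop:suff}. For necessity, let $y$ be directly above $x$ in a ranking with ballot $B$, and let $B'$ be the ballot after they are swapped. The swap lifts $x$ and its reverse lifts $y$. So Lemma~\ref{lem:key} gives $d(\{x\})\ge0$, and it holds with equality whenever $x,y\in X$. For any third project $a$, take $(X,Z)$ to be $(\{x,y\},\emptyset)$, $(\{x,y,a\},\emptyset)$ and $(\{x,y\},\{a\})$. We get $d(\{x,y\})=0$ and $d(\{a\})=d(\{x,y,a\})=0$. Thus:
\begin{enumerate}[label=(S\arabic*)]
\item $B$ and $B'$ agree outside $\{x,y\}$;
\item $x\in B$ implies $x\in B'$;
\item $f(B\cap\{x,y\})=f(B'\cap\{x,y\})$.
\end{enumerate}

Two strict rankings with the same set $P(a)$ are connected by adjacent swaps that do not involve $a$. By (S1), whether $a$ is approved depends only on $a$ and $P(a)$. Define $\cl(P)$ to consist of $P$ and all $a\notin P$ that are not approved when $P(a)=P$. Then $\ell(\succ)=\{a:a\notin\cl(P(a))\}$. For distinct $x,y\notin P$, we now apply (S2) and (S3) to a ranking that starts with $P,y,x$.

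By (S2), $x\in\cl(P)$ implies $x\in\cl(P+y)$. Hence $\cl$ preserves inclusion. Next, let $y\in\cl(P)$ and $x\in\cl(P+y)$. Then $B\cap\{x,y\}=\emptyset$, so $x\notin B'$ by (S3), which means that $x\in\cl(P)$. Thus $\cl(P+y)=\cl(P)$ for all $y\in\cl(P)$. Adding the elements of $\cl(P)$ one at a time gives $\cl(\cl(P))=\cl(P)$. So $\cl$ is a closure operator for each of the three utilities, and part~1 follows.

Now let $f(S)$ be $|S|$ or $c(S)$, and let $x\in\cl(P+y)\setminus\cl(P)$ with $x\ne y$. Then $y\notin\cl(P)$, so $B\cap\{x,y\}=\{y\}$ and $x\in B'$. As $f(\{x,y\})>f(\{y\})$, (S3) forces $y\notin B'$, that is, $y\in\cl(P+x)$. This is the exchange property, and part~2 follows.

Finally, let $f(S)=c(S)$. If $c(x)\ne c(y)$, the four subsets of $\{x,y\}$ have different costs, so $B=B'$ by (S1) and (S3). We can therefore sort any ranking by cost, keeping the order within each cost class, without changing its ballot. Any two sorted rankings differ by a cost-preserving permutation. By (R1), whether a project is approved depends only on its cost and its position within its class. By (S2), the approved positions of a class form an initial segment. This proves part~3.
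\end{proof}

In particular, a regular cost-worthy layer on a rich set is monotone only if it ignores costs. For let $\alpha(j)$ be its last positive entry. If $\alpha(j)<C$, then a project $y$ of cost $1$ at rank $j$ and a project $x$ of cost $C$ at rank $j+1$ violate (S3).

We record three consequences of regularity for the layers in Theorem~\ref{thm:main}. By (R3), $\cl(\emptyset)=\emptyset$, so the first project of a ranking is always approved. In the matroid case, the rank is at most $K$, and whether a set is independent depends only on its multiset of costs. By richness, some basis then avoids any two given projects, so the last two projects of a ranking are never approved.

\subsection{Candidate Monotonicity for Weak Rankings}

For coverage utility, Proposition~\ref{prop:suff} already handles ties. For the other utilities, one tie is an obstruction.

\begin{theorem}\label{thm:ties}
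Let $A$ be rich, and let $\ell$ be a regular layer that also satisfies (R1) and (R2) for rankings with exactly one tied pair. If $f(S)$ is $|S|$ or $c(S)$, then $\R$ is not candidate monotone on weak rankings.
\end{theorem}
\begin{proof}
Suppose that it is. Take a strict ranking that starts with $K+1$ projects of cost $1$. The first is approved, but not all of them are. So there are consecutive projects $x\succ y$ of cost $1$ of which only $x$ is approved. Now tie $x$ and $y$. By (R1), the new ballot contains both or neither, so $d(\{x,y\})\ne0$.

Creating the tie lifts $y$, and undoing it lifts $x$. Under our assumptions, the proof of Lemma~\ref{lem:key} applies word for word to both lifts. With $X=\{x,y\}$ and $Z=\emptyset$, it gives $d(\{x,y\})=0$, a contradiction.
\end{proof}

There are two ways around this theorem. One is to give up (R1) and break all ties by a fixed order before applying a matroid or quota layer. A lift of a weak ranking induces a lift of the resulting strict ranking, so \eqref{eq:safe} still holds. The other is to allow fractional approvals and average the ballots over all tie-breaking orders. This preserves \eqref{eq:safe} and removes the dependence on the order.

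\subsection{Axioms Involving Costs}

We now fix $f(S)=|S|$ and add the axiom introduced in \cite{sn}.

\begin{definition}[Pro-affordability]
A rule is \emph{pro-affordable} if $x'$ wins whenever $x$ wins, $c(x')<c(x)$, and $x'\succeq_i x$ for every agent $i$.
\end{definition}

\begin{theorem}\label{thm:voucher}
Let $A$ be rich, $\ell$ regular and $f(S)=|S|$. Then $\R$ is candidate monotone and pro-affordable if and only if $\ell$ agrees on strict rankings with a voucher layer $V_\alpha$. The ``if'' part needs neither richness nor regularity.
\end{theorem}
\begin{proof}
Voucher layers are monotone by Proposition~\ref{prop:voucher}. If $V_\alpha$ skips $x'$, then \eqref{eq:pay} is already tight for some $t\le c(x')$, so it also skips every later project of higher cost. Thus, under the premise of pro-affordability, every agent who approves $x$ approves $x'$. If an optimal set contains $x$ but not $x'$, replacing $x$ by $x'$ gives another optimal set.

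Conversely, assume both axioms. By Theorem~\ref{thm:main}, $\ell$ is a matroid layer. We claim that lowering one cost in an independent multiset of costs leaves it independent. Otherwise there are a set $I$ and projects $x,x'\notin I$ with $c(x')<c(x)$, such that $I+x$ is independent and $I+x'$ is not. A ranking that starts with $I,x',x$ then approves $x$ but not $x'$.

Let $H$ consist of $L-c(x)$ further projects of cost $1$, and put $U=H\cup\{x,x'\}$. Take $2L$ agents who are $\{x,x'\}$-copies of this ranking. For each $h\in H$, take $2L$ agents who are $\{h,x,x'\}$-copies of a ranking that starts with $h$ and ends with $x',x$. All agents prefer $x'$ to $x$, and $u(S)=2L\,|S\cap(H+x)|$. Since $c(H+x)=L$, \eqref{eq:err} shows that $H+x$ is the unique optimal set. This contradicts pro-affordability and proves the claim.

Let $G$ be the ballot of a ranking by non-increasing cost. Let $\alpha$ list the costs in $G$ in that order, followed by zeros. Then $k_t=|G\cap A_{\ge t}|$ is the matroid rank of $A_{\ge t}$, so every independent set satisfies \eqref{eq:pay}. In the other direction, the costs of a payable set arise from those of $G$ by deleting some and lowering others. By the claim, such a set is independent. Hence $\ell=V_\alpha$.
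\end{proof}

If ties are broken by a fixed order that puts cheaper projects first, the same argument shows that $V_\alpha$ satisfies both axioms on weak rankings.

\begin{definition}[Discount Monotonicity \cite{tf,sn}]
A rule is \emph{discount monotone} if a winning project of cost at least $2$ still wins after its cost is reduced by $1$.
\end{definition}

This axiom compares different instances, so we now consider layers defined on all instances with budget $L$ and costs at most $C$. Such a layer is \emph{top-down} if the approval of the project at rank $j$ of a strict ranking depends only on the sequence of costs at ranks $1,\dots,j$. Greedy truncation is top-down, as are the cost-worthy and voucher layers of a fixed sequence $\alpha$.

\begin{theorem}\label{thm:discount}
Let $f(S)=|S|$, and let $\ell$ be top-down and regular on every rich set. Then $\R$ is candidate monotone and discount monotone on all instances with budget $L$ and costs at most $C$ if and only if, for some $k$, $\ell$ approves exactly the projects of rank at most $k$ in every strict ranking.
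\end{theorem}
\begin{proof}
If $\ell$ approves the top $k$ projects, it is a matroid layer. A discount on $x$ changes no ballot, and every newly feasible set contains $x$. So both axioms hold.

Conversely, take a set $A$ that is rich and stays rich after any one discount. Let $\cl$ be the closure of the matroid on $A$ given by Theorem~\ref{thm:main}. Let $x\ne a$ have cost $t\ge2$, let $z$ have cost $t-1$, and let $J$ contain none of them. We claim that
\begin{equation}\label{eq:disc}
a\in\cl(J+x)\quad\Longrightarrow\quad a\in\cl(J+z).
\end{equation}
Suppose not. A ranking that starts with $x,J,a$ approves $x$ but not $a$. After $x$ is discounted, its initial costs are those of $z,J,a$, so it approves both $x$ and $a$.

Let $H$ consist of $L-t$ projects of cost $1$, and put $U=H\cup\{x,a\}$. Take $4L$ agents who are $\{x,a\}$-copies of this ranking. For each $b\in H+a$, add $\{b,x\}$-copies of a ranking with $b$ first and $x$ last. Use $2L$ of these for $b=a$ and $8L$ for each $b\in H$. All the permutations fix $x$, so they preserve both cost functions. By Theorem~\ref{thm:main}, applied to both instances, the added agents approve $b$ and not $x$ in both.

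Thus $x$ has $4L$ approvals and each $h\in H$ has $8L$, while $a$ has $2L$ before the discount and $6L$ after it. In both instances $U$ is infeasible, and $U-a$ and $U-x$ are feasible. By \eqref{eq:err}, every optimal set has public part $U-a$ before the discount and $U-x$ after it. This contradicts discount monotonicity and proves \eqref{eq:disc}.

Now let $J$ be independent, and let $x,z\notin J$ have costs $t$ and $t-1$. We show that $x\in\cl(J)$ if and only if $z\in\cl(J)$.

Suppose first that $z\in\cl(J)$ and $x\notin\cl(J)$. List distinct projects $x_1=x,x_2,\dots$ of cost $t$ outside $J$. Since the rank is at most $K$, there is a least $i\ge1$ with $x_{i+1}\in\cl(J\cup\{x_1,\dots,x_i\})$. Put $J'=J\cup\{x_1,\dots,x_{i-1}\}$. Then $x_i\notin\cl(J')$, while \eqref{eq:disc} gives $x_{i+1}\in\cl(J'+z)=\cl(J')$. This contradicts (R1).

Suppose next that $x\in\cl(J)$. Take a minimal $J_0\subseteq J$ with $x\in\cl(J_0)$. It is nonempty, and we remove one element to get $J'$. Then $x\notin\cl(J')$, and $\cl(J'+x)=\cl(J_0)$ by exchange. Let $a\notin J+x$ have cost $t$. By (R1), $a\in\cl(J_0)\setminus\cl(J')$. So \eqref{eq:disc} gives $a\in\cl(J'+z)$, and exchange gives $z\in\cl(J'+a)\subseteq\cl(J)$.

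It follows that $\cl(J)$ is $J$ or $A$ for every independent $J$. If $k$ is the rank, every set of size at most $k$ is therefore independent, and $\ell$ approves the top $k$ projects of $A$. The number $k$ is the same for all such $A$, because it is the number of approvals among $K+1$ projects of cost $1$ ranked first. Every sequence of costs at most $C$ starts a ranking of some such $A$. As $\ell$ is top-down, the theorem follows.
\end{proof}

Theorem~\ref{thm:discount} does not carry over to coverage utility. Under the record layer, a discount on $x$ cannot remove $x$ from a ballot or add any other project. It removes another project only if $x$ is approved afterwards. So \eqref{eq:safe} holds, and this cost-sensitive layer satisfies both axioms.

\section{Monotone Extensions of Greedy Truncation}\label{sec:price}

Greedy truncation approves what the agent would buy by following her ranking. A layer \emph{extends} greedy truncation if, on every strict ranking, it approves at least these projects. The \emph{spending} of a layer is the largest cost of the ballot of a strict ranking. We ask how close to $L$ the spending of a monotone extension can be.

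\begin{theorem}\label{thm:price}
Let $K\ge CL$ and let $A$ be rich. Among the regular layers that extend greedy truncation and make $\R$ candidate monotone, the least spending is
\begin{enumerate}
\item $L+C-1$, when $f(S)=\cov$;
\item $\sum_{t=1}^C\fl{L/t}=L\ln C+O(L)$, when $f(S)=|S|$;
\item $\sum_{t=1}^Ct\fl{L/t}=\Theta(LC)$, when $f(S)=c(S)$.
\end{enumerate}
In case 2, the only optimal layer on strict rankings is $V_\alpha$ with $\alpha(j)=\fl{L/j}$.
\end{theorem}
\begin{proof}
Each lower bound starts from Theorem~\ref{thm:main}. The layers that attain the bounds have ballots of at most $CL$ projects and are regular.

1. Put $\cl(P)=P$ if $c(P)<L$, and $\cl(P)=A$ otherwise. This is a closure operator. Its layer approves the shortest prefix of cost at least $L$, so it extends greedy truncation and spends at most $L+C-1$.

Now consider any regular closure layer that extends greedy truncation. Let $P+b$ consist of $L$ projects of cost $1$, with $b\notin P$, and let $a$ cost $C$. If $a\notin\cl(P)$, a ranking that starts with $P,a$ has a ballot of cost at least $L+C-1$. Otherwise $\cl(P+a)=\cl(P)$, and this set does not contain $b$, because $P+b$ is feasible. By (R1), no member of $P+b$ lies in the closure of $a$ and the other members. A ranking that starts with $a,P,b$ then has a ballot of cost at least $L+C$.

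2. For $\alpha(j)=\fl{L/j}$ we have $k_t=\fl{L/t}$. Every feasible set satisfies \eqref{eq:pay}, so $V_\alpha$ extends greedy truncation. Each of its ballots $B$ has $c(B)=\sum_{t=1}^C|B\cap A_{\ge t}|\le\sum_{t=1}^C\fl{L/t}$.

Consider any regular matroid layer that extends greedy truncation, and let $r$ be its rank function. A feasible set is approved when it is ranked first, so it is independent. Hence $r(A_{\ge t})\ge\fl{L/t}$ for $t\le C$. A ranking by non-increasing cost has a ballot of cost $\sum_{t=1}^Cr(A_{\ge t})$, which proves the lower bound.

If the bound is attained, then $r(A_{\ge t})=\fl{L/t}$ for all $t\le C$, so every independent set is payable. Conversely, let a payable set have costs $t_1\ge\dots\ge t_s$. Then $jt_j\le L$, so any $j$ projects of cost $t_j$ are feasible and hence independent. By the augmentation axiom, an independent set with costs $t_1,\dots,t_{j-1}$ extends to one with costs $t_1,\dots,t_j$. Induction and (R1) show that the payable set is independent. So the layer is $V_\alpha$.

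3. A quota layer extends greedy truncation if and only if $q_t\ge\fl{L/t}$ for all $t\le C$. If it is regular, each of its ballots costs $\sum_{t=1}^Ct\,q_t$.
\end{proof}

The large overshoot in case 3 comes from insisting on whole approvals. Suppose that an agent instead gives each project $a$ the score $\min\{L,c(P(a)+a)\}-\min\{L,c(P(a))\}$, as in the per-dollar ballots of \cite{goel}, and that the rule maximizes total score. Her scores have a fixed sum of at most $L$, and lifting $x$ cannot raise the score of any other project. So \eqref{eq:safe} holds with no overshoot.

\section{Conclusion}

For regular layers on rich project sets, candidate monotonicity determines the structure of the layer, and the three standard utilities lead to closure operators, matroids and quotas. With cardinality utility, the two families of \cite{sn} meet in the voucher layers. Pro-affordability forces a worth vector, and the most frugal extension of greedy truncation selects the harmonic one.

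Our monotone layers work on all instances, but our converse results do not cover projects that cost more than $L/4$, or layers with unbounded ballots. Very expensive projects have few possible partners, so further layers may be monotone there. It would also be interesting to characterize the monotone layers when the second stage is a proportional rule.

\end{document}
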